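# CONVERTING NONEQUISPACED SAMPLES: LE CAM DEFICIENCY AND WEAK TRANSPORT FOR HÖLDER SMOOTHNESS BELOW ONE

Claude

*Autonomous unpublished manuscript*

Wavelet methods for irregularly spaced regression data usually begin by converting the sample into one that resembles an equispaced sample. We determine how much any such conversion must lose. For Gaussian noise of known variance, a Hölder class of exponent $0<\alpha<1$ on $[0,1]^d$ and any two fixed designs, the Le Cam deficiency of one design with respect to the other has the same order as $\min(1,T)$. Here $T$ is a weak optimal transport cost between the designs, and the constants depend only on $\alpha$ and $d$. The designs may have gaps, clusters, unequal sizes and unequal variances. The range $\alpha\le d/2$, where approximation by white noise fails, is included.

A linear conversion attains this order. It consists of a sparse averaging matrix, added noise and a local imputation step. The formula fails at $\alpha=1$. As an application, we find the order of the loss caused by deleting an arbitrary set of points from a grid. For $d=1$ and $1/2<\alpha<1$, we also show that the design condition of Cai and Brown is necessary and sufficient for conversion to an equispaced sample of proportional size.

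*AMS subject classifications.* Primary 62B15; secondary 62G08, 49Q22.

*Key words and phrases.* Nonparametric regression, nonequispaced design, comparison of experiments, deficiency, weak optimal transport, preconditioning, Hölder class.

## 1. Introduction.

Consider the regression model

$$y_i=f(t_i)+\varepsilon z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $t_i$ are fixed points of $[0,1]^d$, $\varepsilon$ is known and the $z_i$ are independent $N(0,1)$ variables.

Much of the theory and software for (1.1) assumes that the $t_i$ form a grid. When they do not, a common remedy is to transform the data and then use a method built for the grid. Cai and Brown [8] precondition the data by a sparse matrix before thresholding. They obtain near-minimax rates for designs $t_i=H^{-1}(i/n)$ with $H^{-1}$ Lipschitz, and they point out that simply ignoring the spacing can spoil the rate. Interpolation is used for the same purpose in [14] and [17], and binning in [1].

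Each of these results concerns a particular estimator and loss. Behind them is a more basic question: when can a sample taken at $t_1,\dots,t_n$ replace a sample taken at $s_1,\dots,s_m$, and what is the best way to convert it? The relevant quantity is the deficiency of Le Cam [19]. It is the smallest total variation error, uniformly in $f$, with which the second sample can be simulated from the first. If it is small, every procedure for the second design carries over to the first with almost the same risk, for every bounded loss.

For unrestricted linear models, such comparisons reduce to a comparison of information matrices; see Hansen and Torgersen [15]. For smoothness classes, the literature has mainly compared a regular design with white noise. Brown and Low [6] treat quantile designs, and Brown, Cai, Low and Zhang [5] treat random designs. Further upper bounds are given in [9], [18], [23] and [24]. These results need smoothness $\alpha>d/2$, and the white noise approximation fails without it (see [6] and [7]).

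The closest earlier statement is due to Reiß [23], Theorem 2.6. For an arbitrary ordered design on $[0,1]$ and Hölder exponent $\alpha\le1$, he bounds the Le Cam distance to white noise by a multiple of

$$\Big(n^{1-2\alpha}+\sum_i|t_i-i/n|^{2\alpha}\Big)^{1/2}.\tag{1.2}$$

Matching lower bounds for deficiencies are rare. Ray and Schmidt-Hieber [22] obtain them for Poisson processes against white noise. Mammen [20] and Axelrod et al. [2] study the effect of additional observations. We know of no earlier result that gives the order of the deficiency between two arbitrary designs over a Hölder class.

We give such a result. Suppose that $|f(x)-f(y)|\le M|x-y|^\alpha$ with $0<\alpha<1$, and let $h(s)$ be the bandwidth that balances bias and variance at $s$ under the second design. Put

$$T=\frac M\varepsilon\min_K\Bigg[\sum_{j=1}^m\Bigg(\sum_{i=1}^nK_{ji}|s_j-t_i|^\alpha+\Big(1-\sum_{i=1}^nK_{ji}\Big)h(s_j)^\alpha\Bigg)^2\Bigg]^{1/2},\tag{1.3}$$

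where $K$ ranges over nonnegative matrices whose row and column sums are at most 1. Our main theorem states that the deficiency lies between $c\min(1,T)$ and $2T$, with $c>0$ depending only on $\alpha$ and $d$.

In (1.3), distances are averaged before they are squared. This makes $T$ a weak transport cost of the kind introduced by Marton [21] and developed by Gozlan, Roberto, Samson and Tetali [12].

The upper bound is attained in three steps:

1. Multiply the data by a minimizing matrix $K$, which can be chosen with at most $n+2m$ nonzero entries.
2. Add Gaussian noise to restore the covariance of an independent sample.
3. Fill in the weight missing from each row of $K$ by a local average.

Thus, in this range of smoothness, a scheme based on sparse preconditioning is optimal up to a constant among all randomized conversions. Most of the work lies in the lower bound. We write the dual potential of (1.3) as a sum of squares of Hölder functions. These functions span a cube in the parameter space. On its vertices we place a dependent prior for which the Bayes rule is known exactly.

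Section 2 defines the deficiency and the transport cost. Section 3 describes the conversion. Section 4 states the main theorem, its failure at $\alpha=1$ and two applications. Section 5 discusses the scope of the results, and Section 6 gives the proofs.

## 2. Designs, deficiency and transport.

It is convenient to let a *design* be any nonzero finite Borel measure $\mu$ on $[0,1]^d$. In the corresponding experiment we observe the Gaussian process indexed by $\psi\in L_2(\mu)$ with mean $\int\psi f\,d\mu$ and covariance $\int\psi_1\psi_2\,d\mu$. Its law is denoted by $P_f^\mu$.

If $\mu=\sum_i\mu_i\delta_{t_i}$, this amounts to observing

$$y_i=f(t_i)+\mu_i^{-1/2}z_i.$$

Model (1.1) is the case $\mu=\varepsilon^{-2}\sum_i\delta_{t_i}$, with repeated observations replaced by their mean. A measure with a density gives a white noise model.

**DEFINITION 1.** For $0<\alpha\le1$, $M>0$ and $0<B\le\infty$, the class $\Lambda^\alpha(M,B)$ consists of the functions on $[0,1]^d$ with $|f|\le B$ and $|f(x)-f(y)|\le M|x-y|^\alpha$. The deficiency of the *source* design $\mu$ with respect to the *target* design $\nu$ is

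$$\delta(\mu,\nu)=\inf_{\mathcal K}\ \sup_{f\in\Lambda^\alpha(M,B)}\|\mathcal KP_f^\mu-P_f^\nu\|_{\rm TV}.$$

The infimum is over Markov kernels, and $\|\cdot\|_{\rm TV}$ is the supremum over events.

The deficiency satisfies the triangle inequality. It is also stable under binning. Let $q$ be a measurable map of the cube into itself with finite range and $|q(x)-x|\le\eta$. Replacing $f$ by $f\circ q$ changes $P_f^\mu$ by at most $\|f-f\circ q\|_{L_2(\mu)}$ in total variation. By sufficiency, the resulting experiment is equivalent to that of $\mu\circ q^{-1}$. Hence

$$\max\{\delta(\mu,\mu\circ q^{-1}),\ \delta(\mu\circ q^{-1},\mu)\}\le M\eta^\alpha\mu([0,1]^d)^{1/2}.\tag{2.1}$$

Write $\mathcal B(x,r)$ for the closed ball, and define

$$h_0(x)=\min\{r>0:\ M^2r^{2\alpha}\nu(\mathcal B(x,r))\ge1\},\qquad h(x)=\min\{h_0(x),(B/M)^{1/\alpha}\}.\tag{2.2}$$

Bandwidths of this kind govern pointwise estimation under irregular designs; see [11] and [25]. The function $h$ is positive. Since $\mathcal B(y,r+|x-y|)\supset\mathcal B(x,r)$, it satisfies $|h(x)-h(y)|\le|x-y|$.

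**DEFINITION 2.** A *plan* is a sub-Markov kernel $K(s,dt)$ on $[0,1]^d$ such that $\int K(s,\cdot)\,\nu(ds)\le\mu$. Its unserved fraction at $s$ is $K_0(s)=1-K(s,[0,1]^d)$, and its local cost is

$$c_K(s)=M\int|s-t|^\alpha K(s,dt)+Mh(s)^\alpha K_0(s).$$

Put $T_K=\|c_K\|_{L_2(\nu)}$ and $T(\mu,\nu)=\inf_KT_K$.

A plan lets each target point borrow precision from the source, without overdrawing any part of it. For two samples of the form (1.1), $T(\mu,\nu)$ is given by (1.3).

Lower bounds for $T$ come from test functions. Call a pair $(\phi,g)$ of nonnegative bounded Borel functions *admissible* if, for every $x$ in the support of $\nu$ and every $y$,

$$\phi(x)-\phi(y)\le Mg(x)|x-y|^\alpha,\qquad\phi(x)\le Mg(x)h(x)^\alpha.\tag{2.3}$$

The first condition is a one-sided version of the inequality of Hajłasz [13].

**LEMMA 1.** *Let $0<\alpha\le1$. Every admissible pair satisfies*

$$\int\phi\,d(\nu-\mu)\le T(\mu,\nu)\,\|g\|_{L_2(\nu)}.$$

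Indeed, for any plan, $\int\phi\,d\mu\ge\int K\phi\,d\nu$, and (2.3) gives $\phi-K\phi\le g\,c_K$ on the support of $\nu$. The Cauchy–Schwarz inequality finishes the argument.

## 3. The conversion procedure.

**3.1. *The procedure.*** Let $\mu=\sum_{i=1}^n\mu_i\delta_{t_i}$ and $\nu=\sum_{j=1}^m\nu_j\delta_{s_j}$, with positive weights and distinct points within each design. Put $D_\mu=\operatorname{diag}(\mu_i)$ and $D_\nu=\operatorname{diag}(\nu_j)$. A plan is an $m\times n$ matrix with

$$K_{ji}\ge0,\qquad K_{j0}:=1-\sum_{i=1}^nK_{ji}\ge0,\qquad\sum_{j=1}^m\nu_jK_{ji}\le\mu_i.$$

Jensen's inequality gives $\sum_j\nu_j(Kv)_j^2\le\sum_i\mu_iv_i^2$. Thus $D_\nu^{1/2}KD_\mu^{-1/2}$ is a contraction, and $D_\nu^{-1}-KD_\mu^{-1}K'$ is nonnegative definite.

Let $R=\operatorname{diag}(K_{j0})$. Let $P$ be the $m\times m$ matrix whose $j$th row takes the $\nu$-weighted average over $\mathcal B(s_j,h(s_j))$ if $h(s_j)=h_0(s_j)$, and is zero otherwise.

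*Step* 1. Compute $Ky$.

*Step* 2. Put $\tilde y=Ky+\zeta$, where $\zeta\sim N(0,D_\nu^{-1}-KD_\mu^{-1}K')$ is independent of $y$.

*Step* 3. Output the solution $y^*$ of $y^*=\tilde y+RPy^*$.

If the plan leaves nothing unserved, then $y^*=\tilde y$.

**3.2. *The error.*** The cost of the plan controls the error of the conversion.

**THEOREM 1.** *Let $0<\alpha\le1$, let $\mu$ and $\nu$ be as in Section 3.1, and let $K$ be a plan with $T_K\le1/2$. Then $y^*$ is well defined. For every $f\in\Lambda^\alpha(M,B)$, its law is within $2T_K$ in total variation of the law of a sample from the design $\nu$. The infimum $T(\mu,\nu)$ is attained by a matrix with at most $n+2m$ nonzero entries.*

## 4. Optimality results.

**4.1. *Arbitrary designs.*** Our main result says that no other conversion is better by more than a constant factor.

**THEOREM 2.** *Let $0<\alpha<1$ and $d\ge1$. There is a constant $c=c(\alpha,d)>0$ such that, for all $M>0$, all $0<B\le\infty$ and all designs $\mu,\nu$ on $[0,1]^d$,*

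$$c\min\{1,T(\mu,\nu)\}\le\delta(\mu,\nu)\le2\,T(\mu,\nu).\tag{4.1}$$

In particular, for any two sequences of designs, $\delta(\mu_n,\nu_n)\to0$ if and only if $T(\mu_n,\nu_n)\to0$. The sequences are asymptotically equivalent if and only if the cost tends to zero in both directions.

The condition $\alpha<1$ is needed.

**THEOREM 3.** *Let $\alpha=d=M=1$ and $B=\infty$. For every integer $L\ge1$, there are finitely supported designs with*

$$\delta(\mu,\nu)\le4^{-L}\qquad\text{and}\qquad T(\mu,\nu)\ge4^{-L}(L/8)^{1/2}.$$

*Hence the lower bound in* (4.1) *fails for the Lipschitz class.*

In the rest of this section, $\alpha,d,M,B$ and $\varepsilon$ are fixed, and the constants implicit in $\asymp$ may depend on them. All samples have noise level $\varepsilon$, and $h_n=n^{-1/(2\alpha+d)}$.

**4.2. *Missing observations.*** Many nonequispaced samples are grids with some points missing. In this case the cost can be evaluated for every pattern of deletions.

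Let $\Gamma=\{n^{-1/d},2n^{-1/d},\dots,1\}^d$ be the regular grid of $n$ points. For $S\subset\Gamma$, let $N_S(r)$ be the number of ordered pairs $(x,y)\in S^2$ with $|x-y|\le r$, including those with $x=y$.

**THEOREM 4.** *Let $0<\alpha<1$. For every proper subset $S$ of $\Gamma$, the deficiency $\delta$ of the sample on $\Gamma\setminus S$ with respect to the sample on $\Gamma$ satisfies*

$$\delta^2\asymp\min\Big\{1,\ \frac1n\sum_r r^{2\alpha-d}N_S(r)\Big\},\tag{4.2}$$

*where the sum is over $r=2^jn^{-1/d}\le h_n$, $j=0,1,\dots$.*

For example, delete $k\le n/2$ evenly spread points in dimension one. Then $N_S(r)\asymp k(1+kr)$. The full sample can be restored with vanishing error if and only if

$$k=o\big(n^{\min\{2\alpha,\ (4\alpha+1)/(4\alpha+2)\}}\big).$$

The exponent changes form at $\alpha=8^{-1/2}$.

**4.3. *Quantile designs.*** We now return to the designs of [8].

**THEOREM 5.** *Let $d=1$ and $1/2<\alpha<1$. Let $\delta_n$ be the deficiency of the sample at $t_i=H^{-1}(i/n)$, $i\le n$, with respect to the sample at $j/m$, $j\le m$. Here $H$ is a continuous, strictly increasing distribution function on $[0,1]$.*

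(i) *Fix $H$ and $\lambda>0$, and let $m=\lfloor\lambda n\rfloor$. Then $\delta_n\to0$ if and only if $H^{-1}$ is Lipschitz with constant $1/\lambda$.*

(ii) *Let $m=n$ and $H(x)=x+(a\ell/2\pi)\sin(2\pi x/\ell)$, where $0<a\le1/2$ and the positive integer $1/\ell$ may depend on $n$. Then $\delta_n\to0$ if and only if $na^2\min(\ell,h_n)^{2\alpha}\to0$.*

Part (i) gives a meaning to the Lipschitz constant assumed in [8]. It is the number of nonequispaced observations needed for each equispaced observation produced.

## 5. Discussion.

**5.1. *When is relabeling enough?*** Treating a sample as if it had been taken at the target points corresponds to the plan $K=I$. Its cost is $(M/\varepsilon)(\sum_j|t_j-s_j|^{2\alpha})^{1/2}$, which is the design term in (1.2).

Suppose each $t_j$ is a source point nearest to $s_j$ and $|t_j-s_j|\le h(s_j)$. Then $K=I$ minimizes every local cost. By Theorem 2, relabeling is optimal up to a constant for $0<\alpha<1$.

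For larger displacements, $K=I$ can be a very poor plan. Take $\ell=1$ in Theorem 5(ii). The bound (1.2) tends to zero only if $a=o(n^{-1/(2\alpha)})$, whereas the exact condition is $a=o(n^{-1/(4\alpha+2)})$. Moving a small fraction of each point's weight a long way can cost much less than moving all of it a short way.

**5.2. *Implementation.*** The optimal plan solves a convex quadratic program with $mn$ variables. It depends on the designs and on $(\alpha,M,B)$, but not on the responses. It can therefore be computed once and reused. Theorem 1 also bounds the error of a plan that is not optimal.

**5.3. *Scope.*** The proof of Theorem 2 uses the dimension only to bound the overlap of the balls in Lemma 3. It therefore applies to any compact doubling metric space, with $c$ depending on $\alpha$ and the doubling constant.

We have not determined the deficiency between arbitrary designs for $\alpha\ge1$. Theorem 3 shows that a different formula is needed already at $\alpha=1$.

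The jumps allowed in [8] are excluded for a simple reason. Suppose $d=1$ and an interior target point is not a source point. A narrow step of height $B<\infty$ around it has two jumps and is invisible to the source. The deficiency over a class containing this step and zero is then at least $\Phi(B/2\varepsilon)-1/2$, where $\Phi$ is the standard normal distribution function.

## 6. Proofs.

Replacing $(f,B,\mu,\nu)$ by $(f/M,B/M,M^2\mu,M^2\nu)$ changes neither $\delta$ nor $T$. We therefore take $M=1$. Until the end of the proof of Theorem 2, $C$ denotes a constant depending only on $\alpha$ and $d$. The operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$.

**PROOF OF THEOREM 1.** Put $Q=D_\nu^{1/2}RPD_\nu^{-1/2}$. If row $j$ of $P$ is nonzero, then (2.2) gives

$$\sum_kP_{jk}^2/\nu_k=1/\nu(\mathcal B(s_j,h(s_j)))\le h(s_j)^{2\alpha}.$$

Thus $\|Q\|_F\le T_K\le1/2$, and $I-RP$ is invertible.

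Write $f_t$ and $f_s$ for the vectors of values of $f$ on the two designs. Apply the invertible map $D_\nu^{1/2}(I-RP)$ to $y^*$ and to a true target sample. The resulting laws are

$$N(D_\nu^{1/2}Kf_t,\ I)\quad\text{and}\quad N\big(D_\nu^{1/2}(I-RP)f_s,\ \Omega\big),\qquad\Omega=(I-Q)(I-Q)'.$$

For both kinds of row of $P$, we have $|f(s_j)-(Pf_s)_j|\le h(s_j)^\alpha$. Hence $|(f_s-RPf_s-Kf_t)_j|\le c_K(s_j)$, and the two means are at distance at most $T_K$.

The eigenvalues of $\Omega$ are at least $1/4$, and $\|\Omega-I\|_F\le\frac52T_K$. Since $x-\log(1+x)\le2x^2$ for $x\ge-3/4$, the Kullback–Leibler divergence of the second law from the first is at most

$$\tfrac12\big(T_K^2+2\|\Omega-I\|_F^2\big)\le7T_K^2.$$

Pinsker's inequality gives the bound $2T_K$.

An optimal plan exists by compactness. Consider the plans with the same local costs as this one. After slack variables are added, they form a polytope defined by nonnegativity and $n+2m$ linear equations. A vertex has at most $n+2m$ nonzero coordinates. □

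The lower bound in Theorem 2 rests on three lemmas. The first constructs the dual potential, which is a form of the infimum convolution in [12].

Let $\mu,\nu$ be as in Section 3.1, and let $0<b\le1$. Put

$$d_0(x)=(bh(x))^\alpha,\qquad d_i(x)=|x-t_i|^\alpha\quad(1\le i\le n).$$

Each of these functions satisfies $|d_i(x)-d_i(y)|\le|x-y|^\alpha$. Let $K$ be a plan minimizing $\sum_j\nu_jc_j^2$, where $c_j=\sum_{i=0}^nK_{ji}d_i(s_j)$, and call the minimum $\rho^2$. Then

$$b\,T(\mu,\nu)\le\rho\le T(\mu,\nu).$$

Call $t_i$ *saturated* if $\sum_j\nu_jK_{ji}=\mu_i$.

**LEMMA 2.** *There are functions $\phi,g\ge0$ that satisfy* (2.3) *for all $x,y\in[0,1]^d$ and have the following properties:*

(i) $g(s_j)=c_j$, *and* $g(t_i)\le c_j$ *whenever* $i\ge1$ *and* $K_{ji}>0$;

(ii) $\phi(t_i)=0$ *unless $t_i$ is saturated*;

(iii) $\int\phi\,d(\nu-\mu)\ge\rho^2/2$.

**PROOF.** Apply the Karush–Kuhn–Tucker conditions to the minimization of $\frac12\sum\nu_jc_j^2$. They give multipliers $\psi_1,\dots,\psi_n\ge0$ that vanish at unsaturated points. With $\psi_0=0$, they also give

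$$K_{ji}>0\quad\Longrightarrow\quad\psi_i+c_jd_i(s_j)=\min_{0\le k\le n}\{\psi_k+c_jd_k(s_j)\}.\tag{6.1}$$

Define

$$\phi(x)=\max_{u\ge0}\Big[\min_{0\le k\le n}\{\psi_k+u\,d_k(x)\}-u^2/2\Big].$$

The maximizer is unique by strict concavity; call it $g(x)$. Taking $u=0$ shows that $\phi\ge0$. Taking $u=g(x)$ in the definition of $\phi(y)$ gives the first inequality in (2.3), and taking $k=0$ gives the second. Taking $k=i$ gives $\phi(t_i)\le\psi_i$, which proves (ii).

At $x=s_j$, the inner minimum is at most $\sum_iK_{ji}\psi_i+uc_j$. By (6.1), equality holds at $u=c_j$. Therefore

$$g(s_j)=c_j,\qquad\phi(s_j)=\sum_iK_{ji}\psi_i+c_j^2/2.$$

Since $\sum_{j,i}\nu_jK_{ji}\psi_i=\sum_i\mu_i\psi_i\ge\int\phi\,d\mu$, we obtain (iii).

Finally, suppose $i\ge1$ and $K_{ji}>0$. From (6.1) and $d_k(s_j)\le d_k(t_i)+d_i(s_j)$, we get $\psi_i\le\psi_k+c_jd_k(t_i)$ for every $k$. At $x=t_i$, the inner minimum therefore equals $\psi_i$ for all $u\ge c_j$. Hence $g(t_i)\le c_j$. □

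The second lemma writes the potential as a sum of squares. Localizing a nonnegative function before taking square roots goes back to Fefferman and Phong [10]. Here the slope $g$ is arbitrary, and we need all signed sums of the roots to lie in one Hölder ball.

**LEMMA 3.** *Let $0<\alpha<1$, and let $\mathcal X\subset[0,1]^d$ be finite. Suppose $\phi,g\ge0$ satisfy* (2.3) *for all $x,y\in\mathcal X$. Then there are finitely many functions $f_k$ on $\mathcal X$ and numbers $\gamma_k>0$ such that:*

(i) $\sum_k\gamma_kf_k^2=\phi$ *and* $\sum_k\gamma_k^2f_k^2\le Cg^2$;

(ii) $\sum_k|f_k(x)-f_k(y)|\le|x-y|^\alpha$ *and* $\sum_k|f_k(x)|\le(h(x)/4)^\alpha$;

(iii) $\int(\sum_k\theta_kf_k)^2\,d\bar\nu\le\sum_k\theta_k^2$ *for all real $\theta_k$, whenever $\bar\nu$ is a measure on $\mathcal X$ with*

$$\bar\nu(\mathcal B(x,h(x)/4))\le7h(x)^{-2\alpha},\qquad x\in\mathcal X.\tag{6.2}$$

**PROOF.** It suffices to obtain (ii) and (iii) up to a factor $C$. We can then multiply every $f_k$ by a small constant $c_0$ and every $\gamma_k$ by $c_0^{-2}$.

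*Step* 1: *separating the sizes of the slope.* We construct functions $u_l\ge0$, $l\in\mathbb Z$, only finitely many of them nonzero, such that

$$\phi=\sum_l2^lu_l,\qquad u_l(x)=0\ \text{ if }g(x)\le2^{l-1},\tag{6.3}$$

$$\sum_lu_l(x)\le Ch(x)^\alpha,\qquad\sum_l|u_l(x)-u_l(y)|\le C|x-y|^\alpha.\tag{6.4}$$

For $r<h(x)$, let $\phi_x(r)$ be the minimum of $\phi$ on $\mathcal X\cap\mathcal B(x,r)$. For $r\ge h(x)$, put $\phi_x(r)=0$. This function is nonincreasing in $r$, and $\phi_y(r+|x-y|)\le\phi_x(r)$. Moreover,

$$\phi_x(r)-\phi_x(r')\le g(z)(2r')^\alpha\qquad\text{if }z\in\mathcal X,\ |z-x|\le r\le r'.\tag{6.5}$$

To see this, note that $\phi_x(r)\le\phi(z)$. If $r'<h(x)$, apply the first inequality of (2.3) at $z$. Otherwise $h(z)\le2r'$, and the second inequality applies.

Put

$$w_x(r)=\frac{\phi_x(4r)-\phi_x(8r)}{\log2}\ge0.$$

Since $\phi_x(r)$ equals $\phi(x)$ for small $r$ and vanishes for large $r$, we have $\int_0^\infty w_x(r)\,dr/r=\phi(x)$.

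Let $r_l(x)$ be the distance from $x$ to $\{z\in\mathcal X:g(z)\le2^l\}$, taken to be infinite if this set is empty. Define

$$I_l(x)=[r_l(x),r_{l-1}(x)),\qquad u_l(x)=2^{-l}\int_{I_l(x)}w_x(r)\,\frac{dr}r.$$

The intervals $I_l(x)$ are disjoint, and only finitely many are nonempty. If $r$ belongs to none of them, then $\mathcal B(x,r)$ contains a zero of $g$, and $w_x(r)=0$ by (6.5). Also, $I_l(x)$ is empty if $g(x)\le2^{l-1}$. This proves (6.3).

By (6.5),

$$2^{-l}w_x(r)\le Cr^\alpha\qquad\text{for }r\in I_l(x).\tag{6.6}$$

As $w_x(r)=0$ for $r\ge h(x)$, the first part of (6.4) follows.

For the second part, put $t=|x-y|>0$. By (6.6), the range $r<t$ contributes at most $Ct^\alpha$. Divide the remaining range into blocks $[v,2v)$, with $v=t,2t,4t,\dots$. Fix a block, and let $g_*$ be the minimum of $g$ on $\mathcal X\cap\mathcal B(x,3v)$. By (6.5),

$$\phi_x(3v)-\phi_x(17v)\le Cg_*v^\alpha.$$

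For $r$ in the block and $a\in\{4,8\}$, both $\phi_x(ar)$ and $\phi_y(ar)$ lie between $\phi_x(ar+t)$ and $\phi_x(ar-t)$. The arguments $ar\pm t$ lie in $[3v,17v]$. Any nonincreasing function $F$ satisfies

$$\int_p^q[F(s-t)-F(s+t)]\,ds\le2t\,[F(p-t)-F(q+t)].$$

Consequently,

$$\sup_{v\le r<2v}w_y(r)\le Cg_*v^\alpha,\qquad\int_v^{2v}|w_x-w_y|\,dr\le Ctg_*v^\alpha.$$

If $g_*=0$, the block contributes nothing. Otherwise, $I_l(x)$ or $I_l(y)$ can meet the block only when $2^l\ge g_*$. Distance functions are 1-Lipschitz, so the symmetric difference of $I_l(x)$ and $I_l(y)$ has length at most $2t$. The block therefore contributes at most

$$\sum_{l:\,2^l\ge g_*}2^{-l}\,v^{-1}\,Ctg_*v^\alpha\le Ctv^{\alpha-1}.$$

Because $\alpha<1$, the sum over blocks is at most $Ct^\alpha$. This proves (6.4).

*Step* 2: *taking square roots.* For $p\in\mathbb Z$, let

$$\vartheta_p(u)=(2^pu)^{1/2}\cos\big(\tfrac\pi2(\log_2u-p)\big)\qquad\text{for }2^{p-1}\le u\le2^{p+1},$$

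and let $\vartheta_p(u)=0$ for all other $u\ge0$. These functions have a common Lipschitz constant, since $\vartheta_p(u)=2^p\vartheta_0(2^{-p}u)$. At most two are nonzero at any $u$, and $\sum_p2^{-p}\vartheta_p(u)^2=u$.

Put $F_{lp}=\vartheta_p\circ u_l$ and $\gamma_{lp}=2^{l-p}$. By (6.3),

$$\sum_{l,p}\gamma_{lp}F_{lp}^2=\phi,\qquad\sum_{l,p}\gamma_{lp}^2F_{lp}^2\le C\sum_l4^l\,1\{u_l>0\}\le Cg^2.$$

The two bounds (6.4) remain true with the family $(F_{lp})$ in place of $(u_l)$.

*Step* 3: *localizing.* Choose a maximal set $\mathcal Z\subset\mathcal X$ whose distinct points satisfy $|z-z'|>(h(z)+h(z'))/32$. Since $h$ is 1-Lipschitz, each $x\in\mathcal X$ is within $h(z)/8$ of some $z\in\mathcal Z$. On $\mathcal X$, define

$$\tilde\chi_z(x)=\big(1-4|x-z|/h(z)\big)_+,\qquad\chi_z=\tilde\chi_z\Big/\Big(\sum_{z'}\tilde\chi_{z'}^2\Big)^{1/2}.$$

The denominator is at least $1/2$.

If $\chi_z(x)>0$, then $\frac45h(x)\le h(z)\le\frac43h(x)$. Such points $z$ lie in $\mathcal B(x,h(x)/3)$ and are $h(x)/20$-separated, so there are at most $C$ of them. Considering separately $|x-y|\le h(x)/2$ and $|x-y|>h(x)/2$, we obtain

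$$\sum_z|\chi_z(x)-\chi_z(y)|\le C\min\{1,|x-y|/h(x)\}\le C|x-y|^\alpha h(x)^{-\alpha}.$$

Take as the $f_k$ the nonzero products $F_{lp}\chi_z$, with coefficients $\gamma_{lp}$. Property (i) holds because $\sum_z\chi_z^2=1$. Property (ii), up to a constant, follows from the last display and Step 2. Finally, bounded overlap and the Cauchy–Schwarz inequality give

$$\Big(\sum_{l,p,z}\theta_{lpz}F_{lp}\chi_z\Big)^2\le C\sum_z h(z)^{2\alpha}\,1_{\mathcal B(z,h(z)/4)}\sum_{l,p}\theta_{lpz}^2.$$

Integrating and using (6.2) proves (iii), up to a constant. □

The third lemma bounds the deficiency between two Gaussian linear experiments from below. As in [22] and [2], many two-point decisions are combined in one bounded loss. Our experiments are not products, however. We choose a prior that makes the posterior a product. This is the Hubbard–Stratonovich device, and we control the resulting variances in the manner of Bauerschmidt and Bodineau [3].

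We use one consequence of the Brascamp–Lieb inequality [4]. If $Y$ has density $e^{-U}$ with $\nabla^2U\ge aI$, $a>0$, then every $L$-Lipschitz function of $Y$ has variance at most $L^2/a$.

**LEMMA 4.** *Let $A_0,A_1,V,W$ be matrices with $J$ columns such that*

$$D:=A_1'A_1-A_0'A_0=V'W+W'V.$$

*Suppose that $\|A_0\|,\|A_1\|,\|V\|\le1$, and that the $k$th columns of these three matrices have length at most $\sigma_k\in(0,1]$. Suppose also that, for some $\rho>0$ and $0<\kappa\le1$,*

$$\|W\|_F\le\rho,\qquad\sum_k(D_{kk})_+^2/\sigma_k^2\ge\kappa^2\rho^2.$$

*Then the deficiency of $N(A_0\theta,I)$ with respect to $N(A_1\theta,I)$, over $\theta\in[-1,1]^J$, is at least $c(\kappa)\min(1,\rho)$, where $c(\kappa)>0$ depends only on $\kappa$.*

**PROOF.** Denote the deficiency by $\delta$, and write $W_k$ for the $k$th column of $W$, and similarly for other matrices.

Set $\theta_k=0$, and discard column $k$, unless $D_{kk}>\kappa\sigma_k|W_k|/2$. The discarded indices contribute at most $\kappa^2\rho^2/4$ to the sum in the hypothesis. For the remaining indices,

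$$\beta:=\Big(\sum_kD_{kk}^2/\sigma_k^2\Big)^{1/2}\ge\kappa\rho/2.$$

Put $\tau=\kappa/4$. Since $D_{kk}\le\sigma_k^2$, we also have

$$\tau|W_k|\le\sigma_k/2,\qquad\tau^2|W_k|^2\le D_{kk}/4.\tag{6.7}$$

*Step* 1: *adding common observations.* Let $\bar\sigma_k=\sigma_k/\tau$ and

$$G=\begin{pmatrix}A_0\\V/\tau-\tau W/2\\\operatorname{diag}(\bar\sigma_k)\end{pmatrix},\qquad\dot G=\begin{pmatrix}0\\\tau W\\0\end{pmatrix}.$$

Then $(G+\dot G)'(G+\dot G)=G'G+D$.

Adjoin to both experiments an independent observation given by the last two blocks of $G$. This does not increase the deficiency. Gaussian linear experiments with the same information matrix are equivalent, by sufficiency. Hence the deficiency of $N(G\theta,I)$ with respect to $N((G+\dot G)\theta,I)$ is at most $\delta$. By (6.7),

$$\|G\|\le3/\tau+\rho,\qquad|G_k|\le3\bar\sigma_k,\qquad\langle G_k,\dot G_k\rangle=\frac{D_{kk}-\tau^2|W_k|^2}2\ge\frac{D_{kk}}4.\tag{6.8}$$

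*Step* 2: *the prior.* Let $0<\lambda\le(6/\tau+2\rho)^{-1}$, so that $\|\lambda G\|\le1/2$. Take $\theta=\lambda\xi$, where the sign vector $\xi$ has probability proportional to $\exp(\lambda^2|G\xi|^2/2)$.

Write $Y=\lambda G\xi+Z$, with $Z$ standard normal, and $p_k(y)=\lambda\langle G_k,y\rangle$. The joint density of $(\xi,Y)$ is proportional to

$$\exp\Big(\sum_k\xi_kp_k(y)-|y|^2/2\Big).\tag{6.9}$$

Given $Y$, the signs $\xi_k$ are therefore independent, with means $\tanh p_k(Y)$. The marginal density of $Y$ is proportional to $e^{-|y|^2/2}\prod_k\cosh p_k(y)$. Its negative logarithm has Hessian at least $I-\lambda^2GG'\ge\frac34I$.

For any unit vector $w$, the functions $\sum w_k\tanh p_k$ and $\sum w_k|\tanh p_k|$ are $\frac12$-Lipschitz. Conditioning on $Y$ and applying the Brascamp–Lieb inequality gives

$$\operatorname{var}\Big(\sum_kw_k\xi_k\Big)\le2,\qquad\operatorname{var}\Big(\sum_kw_k\xi_k\operatorname{sgn}p_k(Y)\Big)\le2.\tag{6.10}$$

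The prior is symmetric, so in particular $E\xi\xi'\le2I$.

*Step* 3: *the decision problem.* Now take $w_k=D_{kk}/(\sigma_k\beta)>0$. An action is a sign vector $a$, and its utility is $\Phi(S(\xi,a))$, where

$$S(\xi,a)=\sum_kw_k\xi_ka_k-E\sum_kw_k\xi_k\operatorname{sgn}p_k(Y).$$

Given $Y$, the variables $\xi_ka_k$ are independent. Each is stochastically largest when $a_k=a_k(Y):=\operatorname{sgn}p_k(Y)$. Since $\Phi$ is increasing, $a(Y)$ is a Bayes rule.

Define

$$\Psi(u)=E\,\Phi\big(S(\xi,a(Y+u\lambda\dot G\xi))\big).$$

Then $\Psi(0)$ is the largest expected utility in the first experiment, and $\Psi(1)$ is attained in the second. Utilities lie in $[0,1]$, so

$$\delta\ge\Psi(1)-\Psi(0).\tag{6.11}$$

Differentiating the Gaussian density twice and using (6.10), we find

$$|\Psi''(u)|\le2\lambda^2E|\dot G\xi|^2\le4\lambda^2\tau^2\rho^2\le\lambda^2\rho^2.\tag{6.12}$$

*Step* 4: *the first derivative.* Write $Y=(Y^\circ,\eta)$, where $\eta$ is the last block, and let $G_k^\circ$ consist of the first two blocks of $G_k$. Given $(\xi,Y^\circ)$, the signs $a_k(Y+u\lambda\dot G\xi)$ are independent. The $k$th equals 1 with probability

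$$\Phi\big(q_k+u\lambda\langle G_k,\dot G\xi\rangle/\bar\sigma_k\big),\qquad q_k=\langle G_k^\circ,Y^\circ\rangle/\bar\sigma_k+\lambda\bar\sigma_k\xi_k.$$

Put $S=S(\xi,a(Y))$, $S_k=S-w_k\xi_ka_k(Y)$ and $\Delta_k=\Phi(S_k+w_k)-\Phi(S_k-w_k)$. The conditional expected utility is multilinear in the probabilities above. Differentiating it gives

$$\Psi'(0)=\sum_k\frac\lambda{\bar\sigma_k}\sum_l\langle G_k,\dot G_l\rangle\,E\big[\Phi'(q_k)\,\xi_k\xi_l\,\Delta_k\big].\tag{6.13}$$

The factor $\Phi'(q_k)$ is the conditional density of $\eta_k$ at the value that makes $p_k=0$. Also, $\Delta_k$ depends on neither $\eta_k$ nor $\xi_k$. The expectation in (6.13) is thus obtained by summing over $\xi$ and integrating the joint density (6.9) over the hyperplane $p_k=0$. On that hyperplane, the density does not depend on $\xi_k$. Every term with $l\ne k$ therefore vanishes.

For the diagonal terms, note that

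$$\bar\sigma_kq_k=\langle G_k,\lambda G\xi\rangle+\langle G_k^\circ,Z^\circ\rangle,$$

where $Z^\circ$ is the noise in $Y^\circ$. By (6.8) and (6.10), $Eq_k^2\le14$ and $ES^2\le2$. By Chebyshev's inequality, the event $\{|q_k|\le8,\ |S|\le3\}$ has probability at least $1/2$. On this event, $\Delta_k\ge2w_k\Phi'(5)$. It follows that

$$\Psi'(0)\ge\frac{\lambda\tau}4\Phi'(8)\Phi'(5)\sum_k\frac{w_kD_{kk}}{\sigma_k}=\frac{\lambda\tau}4\Phi'(8)\Phi'(5)\,\beta\ge c_1\lambda\rho,$$

where $c_1>0$ depends only on $\kappa$.

By (6.11) and (6.12), $\delta\ge c_1\lambda\rho-\lambda^2\rho^2/2$. The choice $\lambda=\min\{c_1/\rho,(6/\tau+2\rho)^{-1}\}$ completes the proof. □

**PROOF OF THEOREM 2.** First suppose that both designs have finite support. The upper bound follows from Theorem 1 if $T\le1/2$, and is trivial otherwise.

For the lower bound, take $K,c_j,\rho,\phi,g$ from Lemma 2 with $b=1/4$. Then $\rho\ge T/4$, and we may assume $\rho>0$. Write $d_{ji}=d_i(s_j)$. If $i\ge1$ and $K_{ji}>0$, then

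$$|s_j-t_i|\le h(s_j)/4,\tag{6.14}$$

since otherwise leaving this mass unserved would reduce $c_j$.

Let $\mathcal X$ be the union of the two supports. With the convention $0/0=0$, define

$$\bar\nu=\nu+\sum_j\sum_{i\ge1}\nu_jK_{ji}\Big(1+\frac{d_{ji}}{c_j}\Big)\delta_{t_i}.$$

The index $j$ contributes total mass at most $3\nu_j$. By Lemma 2(i), $g\le c_j$ wherever this mass is placed. Hence

$$\int g^2\,d\bar\nu\le3\rho^2.\tag{6.15}$$

If $j$ contributes to $\mathcal B(x,h(x)/4)$, then (6.14) gives $|s_j-x|\le h(x)/2+|s_j-x|/4$. Thus $|s_j-x|\le2h(x)/3$. By (2.2),

$$\bar\nu(\mathcal B(x,h(x)/4))\le3\nu(\mathcal B(x,2h(x)/3))\le7h(x)^{-2\alpha},$$

so (6.2) holds.

Apply Lemma 3, and put $f_\theta=\sum_k\theta_kf_k$. If all $|\theta_k|\le1$, then $f_\theta$ has Hölder constant at most 1 on $\mathcal X$, and $|f_\theta|\le d_0\le B$. It extends to a member of $\Lambda^\alpha(1,B)$: take $\min_{z\in\mathcal X}\{f_\theta(z)+|x-z|^\alpha\}$ and truncate at $\pm B$. On these functions, the two experiments are $N(A_0\theta,I)$ and $N(A_1\theta,I)$, where

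$$A_0\theta=(\mu_i^{1/2}f_\theta(t_i))_i,\qquad A_1\theta=(\nu_j^{1/2}f_\theta(s_j))_j.$$

We now check the hypotheses of Lemma 4. Since $\sum\gamma_kf_k^2=\phi$, Lemma 2(ii) shows that every $f_k$ vanishes at the unsaturated source points. With the convention $f_\theta(t_0)=0$, this gives

$$|A_1\theta|^2-|A_0\theta|^2=\sum_j\sum_{i\ge0}\nu_jK_{ji}\big(f_\theta(s_j)^2-f_\theta(t_i)^2\big)=2\langle V\theta,W\theta\rangle.$$

Here the rows of $V$ and $W$ are indexed by the pairs with $K_{ji}d_{ji}>0$, and

$$(V\theta)_{ji}=\Big(\frac{\nu_jK_{ji}d_{ji}}{c_j}\Big)^{1/2}\frac{f_\theta(s_j)+f_\theta(t_i)}2,$$

$$(W\theta)_{ji}=\Big(\frac{\nu_jK_{ji}c_j}{d_{ji}}\Big)^{1/2}\big(f_\theta(s_j)-f_\theta(t_i)\big).$$

Each of $|A_0\theta|^2$, $|A_1\theta|^2$ and $|V\theta|^2$ is at most $\int f_\theta^2\,d\bar\nu$, which is at most $|\theta|^2$ by Lemma 3(iii). We may therefore take $\sigma_k^2=\int f_k^2\,d\bar\nu$, discarding any $k$ for which this is zero.

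For a sign vector $\theta$, Lemma 3(ii) gives

$$|W\theta|^2\le\sum_{j,i}\nu_jK_{ji}c_jd_{ji}=\rho^2.$$

Averaging over independent fair signs shows that $\|W\|_F\le\rho$.

Finally, Lemma 2(iii), Lemma 3(i) and (6.15) yield

$$\frac{\rho^2}2\le\sum_k\gamma_kD_{kk}\le\Big(\sum_k\gamma_k^2\sigma_k^2\Big)^{1/2}\Big(\sum_k\frac{(D_{kk})_+^2}{\sigma_k^2}\Big)^{1/2}\le C\rho\Big(\sum_k\frac{(D_{kk})_+^2}{\sigma_k^2}\Big)^{1/2}.$$

Lemma 4 thus applies with $\kappa$ depending only on $\alpha$ and $d$. This proves (4.1) for finite designs.

For general designs, bin both measures by a map $q$ as in (2.1). The deficiency of the binned pair tends to $\delta(\mu,\nu)$ as $\eta\to0$, and binning changes $h$ by at most $\eta$.

A plan for the original pair gives a plan for the binned pair by averaging over cells. Conversely, a plan for the binned pair gives one for the original pair by spreading mass within each cell in proportion to $\mu$. In either direction, distances and bandwidths change by at most $2\eta$. By Jensen's inequality, the two values of $T$ differ by at most $(2\eta)^\alpha\nu([0,1]^d)^{1/2}$. Let $\eta\to0$. □

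**PROOF OF THEOREM 3.** For $1\le l\le L$, say that the odd multiples of $2^{-l}$ in $(0,1)$ have level $l$. Let $\nu$ give mass $8^{-l}$ to each point of level $l$. Its total mass is less than 1, so $h\ge1$.

Let $K$ move the fraction $4^{l-L}$ of the mass at a point $x$ of level $l$, in equal halves, to $x\pm2^{-l}$. The rest stays at $x$. Put $\mu=\nu K$ and

$$\theta_x(f)=f(x)-\tfrac12f(x-2^{-l})-\tfrac12f(x+2^{-l}).$$

If $f$ is 1-Lipschitz, the numbers $2^{(l+1)/2}\theta_x(f)$ are Haar coefficients of $f'$. By Bessel's inequality,

$$\|f-Kf\|_{L_2(\nu)}^2=16^{-L}\sum_l\sum_{x\text{ of level }l}2^l\theta_x(f)^2\le16^{-L}.$$

Steps 1 and 2 of Section 3.1 produce the correct covariance and the mean $Kf$. Hence $\delta\le4^{-L}$.

Now take

$$\phi(x)=\sum_{k=1}^L2^k\operatorname{dist}(x,2^{1-k}\mathbb Z).$$

At a point of level $l$, the terms with $k>l$ vanish, and they are nonnegative elsewhere. So $(\phi,g)$ is admissible with $g=2^{l+1}$ at level $l$, and $\|g\|_{L_2(\nu)}^2=2L$.

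Only the term $k=l$ contributes to $\theta_x(\phi)$, and it gives $\theta_x(\phi)=1$. Thus $\int\phi\,d(\nu-\mu)=4^{-L}L/2$. Apply Lemma 1. □

In the last two proofs, constants may depend on the parameters fixed in Section 4. For the regular targets that occur there, (2.2) gives $h\asymp h_n$ on the support of the target.

**PROOF OF THEOREM 4.** All sums over $r$ are as in (4.2). For these radii and $x\in\Gamma$, the ball $\mathcal B(x,r)$ contains $\asymp nr^d$ grid points. Define

$$U(s)=\sum_r\frac{r^\alpha}{nr^d}\,\#(S\cap\mathcal B(s,r)),\qquad\|U\|^2=\sum_{s\in\Gamma}U(s)^2.$$

We first show that $T\asymp\|U\|$.

Take $(\phi,g)$ from Lemma 2 with $b=1$. Let $\bar\phi_r(x)$ and $\bar g_r(x)$ denote averages over $\Gamma\cap\mathcal B(x,r)$. By (2.3), $\bar\phi_r-\bar\phi_{2r}\le Cr^\alpha\bar g_r$. The same bound holds for $\phi-\bar\phi_r$ at the smallest radius, and for $\bar\phi_r$ at the largest. Adding these bounds gives $\phi\le C\sum_rr^\alpha\bar g_r$ on $\Gamma$. Therefore

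$$T^2\le C\sum_{x\in S}\phi(x)\le C\sum_{s\in\Gamma}g(s)U(s)\le CT\|U\|.$$

For the converse, use the test function

$$\phi(x)=\sum_r\frac{r^\alpha}{nr^d}\sum_{s\in\Gamma}U(s)\,(2-|x-s|/r)_+.$$

It satisfies $\sum_{x\in S}\phi(x)\ge\|U\|^2$. We estimate it by a maximal function, as in Hedberg [16]. Let $U^*(x)$ be the largest average of $U$ over grid balls centered at $x\in\Gamma$. The $r$th term of $\phi(x)$ is at most $Cr^\alpha U^*(x)$. It exceeds the $r$th term of $\phi(y)$ by at most $Cr^\alpha\min(1,|x-y|/r)U^*(x)$.

Summing over $r$ shows that $(\phi,CU^*)$ is admissible. The Hardy–Littlewood inequality $\|U^*\|\le C\|U\|$ and Lemma 1 give $\|U\|\le CT$.

It remains to evaluate $\|U\|^2$. For $x,y\in S$ and $r'\le r$, the set $\Gamma\cap\mathcal B(x,r')\cap\mathcal B(y,r)$ has at most $Cn(r')^d$ points, and is empty unless $|x-y|\le2r$. If $r'=r\ge|x-y|$, it has at least $nr^d/C$ points. Expanding the square and summing over $r'$ yields

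$$\frac1{Cn}\sum_rr^{2\alpha-d}N_S(r)\le\|U\|^2\le\frac Cn\sum_rr^{2\alpha-d}N_S(2r).$$

Partitioning into cubes of diameter $r$ and applying the Cauchy–Schwarz inequality gives $N_S(2r)\le CN_S(r)$. Theorem 2 now gives (4.2). □

**PROOF OF THEOREM 5.** Suppose the Lipschitz constant of $H^{-1}$ is bounded. By (2.1), we may replace the source by $\varepsilon^{-2}n\,dH$ and the target by $\varepsilon^{-2}m\,dx$. This changes $\delta_n$ by $O(n^{1/2-\alpha})=o(1)$.

(i) If $H^{-1}$ has Lipschitz constant $1/\lambda$, then $n\,dH\ge m\,dx$. The transport cost for the continuous designs is zero, so $\delta_n\to0$.

Otherwise, $H(v)-H(u)<\lambda(v-u)$ for some $u<v$. There is then a fixed Lipschitz function $\phi\ge0$ with $\int\phi\,(\lambda\,dx-dH)>0$. For the original discrete designs, $\int\phi\,d(\nu-\mu)$ is positive and of order $n$, and $(\phi,Ch_n^{-\alpha})$ is admissible. By Lemma 1, $T$ is at least a constant times $n^{1/2}h_n^\alpha$, which tends to infinity. By Theorem 2, $\delta_n$ does not tend to zero.

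(ii) Apart from the common factor $n\varepsilon^{-2}$, the continuous source has density $1+a\cos(2\pi x/\ell)$ and the target has density 1.

Serve the fraction $1-a$ of each target point in place. The remaining fraction $a$ can be left unserved. Alternatively, it can be served from the remaining source density $a(1+\cos(2\pi x/\ell))$ within the same period. The better of these two plans gives

$$T\le Cn^{1/2}a\min(\ell,h_n)^\alpha.$$

Lemma 1, with $\phi(x)=1-\cos(2\pi x/\ell)$ and $g=C\min(\ell,h_n)^{-\alpha}$, gives a lower bound of the same order. Apply Theorem 2. □
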